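# A Short Proof of the Local Convergence Theorem for the Newton-PGSS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Wu, and Zhang gave an explicit convergence ball and contraction factor for the Newton-PGSS method under a Hölder condition at the solution. We derive their theorem, after necessary corrections to its statement, from two one-line identities. The proof works in any norm in which the PGSS iteration matrix at the solution is a strict contraction. Such norms always exist, although the Euclidean norm is never one of them. The same argument removes a condition number from the estimates, permits a single inner sweep per step, and covers the modified method. We also show that their semilocal criterion, read in a general norm, fails for small Hölder exponents, and we prove a substitute.

## 1. Introduction

Consider the system $F(x)=0$, where $F$ is a continuously differentiable map from an open convex set $\mathbb D\subset\mathbb R^{n+m}$ to $\mathbb R^{n+m}$ and

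$$F'(x)=\begin{pmatrix}A(x)&B(x)\\-B(x)^T&0\end{pmatrix}.\tag{1}$$

Here $A(x)\in\mathbb R^{n\times n}$ has positive definite symmetric part, and $B(x)\in\mathbb R^{n\times m}$ has rank $m\ge1$. An inexact Newton method [2] solves each Newton equation only approximately. Xiao, Wu, and Zhang [1] use the preconditioned generalized shift-splitting (PGSS) iteration [3, 4] for this purpose. Their main result, [1, Theorem 2], gives a radius of convergence and a contraction factor.

Local convergence of Newton's method with a stationary inner iteration is classical [5, Section 10.3], [6]. The short argument by Ostrowski's theorem, however, treats a fixed number of sweeps and gives no radius. The quantitative proof in [1] follows the pattern of Bai and Guo's analysis of Newton-HSS [7], which is the closest earlier work. It bounds $F(x)$ and $F'(x)^{-1}$, then the two splitting matrices and their inverses, then the variation of the iteration matrix, and finally a four-term expansion of the error. General theorems such as that of Ferreira and Gonçalves [10] also give a radius. That theorem takes the accuracy of the inner solve as given, and it needs a convex majorant condition along rays, which the hypothesis of [1] does not supply.

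We first normalize so that $F'(x_*)=I$. The iteration matrix and the error of the exact Newton step then each satisfy an equation in which the unknown reappears with a small coefficient. Taking norms in these two equations, (7) and (8) below, replaces the chain of estimates above. No inverse at a point other than $x_*$ has to be estimated, and no bound on $\|F'(x_*)\|$ is needed.

The normalization is the affine invariance principle of Deuflhard and Heindl [8], applied here to the shift matrix as well as to $F$. Measuring the inner error relative to the exact Newton step is also a known device [9, 10]. Our contribution to the local theorem is the shorter derivation and the better constants it yields.

Sections 2 and 3 describe the method. Section 4 contains the entire proof of the local theorem, in Lemma 1 and Theorem 1, and compares the statement with that of [1]. Sections 5 and 6 treat semilocal convergence and the modified method. Section 7 gives examples showing why the statements of [1] need correction, and Section 8 concludes.

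## 2. Preliminaries

Throughout, $\|\cdot\|$ denotes an arbitrary vector norm and its induced matrix norm, and $\mathbb N(x,r)$ is the open ball with center $x$ and radius $r$. For $\alpha,\beta>0$, the PGSS iteration matrix is

$$M(x)=(\Omega+F'(x))^{-1}(\Omega-F'(x)),\qquad \Omega=\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix}.\tag{2}$$

The next proposition explains why we leave the norm free. It is not needed for the proof of Theorem 1. Part (a) is the known unconditional convergence of the inner iteration [3, 4].

**Proposition 1.** *For every $x\in\mathbb D$:*

*(a) $F'(x)$ and $\Omega+F'(x)$ are invertible, and $M(x)$ has spectral radius $\rho(M(x))<1$;*

*(b) $\|M(x)\|_2\ge1$.*

*Proof.* Put $N=\Omega^{-1}F'(x)$, and let $Nv=\lambda v$ with $v=(v_1,v_2)\ne0$. If $v_1=0$, then $Bv_2=0$ and so $v=0$. Hence $v_1\neq0$, and $(\operatorname{Re}\lambda)\,v^*\Omega v=\operatorname{Re}(v_1^*Av_1)>0$. This gives (a), because $M(x)=(I+N)^{-1}(I-N)$ has the eigenvalues $(1-\lambda)/(1+\lambda)$.

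For (b), take $v=(0,v_2)\ne0$. Then $M(x)$ maps $(I+N)v=(Bv_2/\alpha,\,v_2)$ to $(I-N)v=(-Bv_2/\alpha,\,v_2)$, which has the same Euclidean length. ∎

## 3. The Newton-PGSS Method

The PGSS sweeps for the linear system $F'(x)d=-F(y)$ are

$$\tfrac12(\Omega+F'(x))\,d^{(j+1)}=\tfrac12(\Omega-F'(x))\,d^{(j)}-F(y),\qquad d^{(0)}=0.\tag{3}$$

With $w=F'(x)^{-1}F(y)$, this says $d^{(j+1)}+w=M(x)(d^{(j)}+w)$. So $l$ sweeps lead from $y$ to

$$T_l(x,y):=y+d^{(l)}=y-w+M(x)^lw.\tag{4}$$

Given positive integers $l_k$, the Newton-PGSS method is

$$x_{k+1}=T_{l_k}(x_k,x_k),\qquad k=0,1,\dots.\tag{5}$$

This is the closed form in [1, Algorithm 3], on which the analysis there is based.

## 4. Local Convergence of the Newton-PGSS Method

**Assumption 1.** We have $F(x_*)=0$ and $\mathbb N(x_*,r)\subset\mathbb D$. For some $\gamma,K>0$ and $p\in(0,1]$,

$$\|F'(x_*)^{-1}\|\le\gamma,\qquad \|F'(x)-F'(x_*)\|\le K\|x-x_*\|^p\quad\text{for all }x\in\mathbb N(x_*,r).$$

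Write $\theta=\|M(x_*)\|$.

**Lemma 1.** *Let Assumption 1 hold, and let $\theta<q<1$. Suppose that $\|y-x_*\|\le\|x-x_*\|<r$ and*

$$s:=\gamma K\|x-x_*\|^p\le\frac{q-\theta}{1+q}.$$

*Then $\|M(x)\|\le q$ and, for every $l\ge1$,*

$$\|T_l(x,y)-x_*\|\le\frac1{1-s}\Big(\frac{3+p}{1+p}\,s+q^l\Big)\|y-x_*\|.\tag{6}$$

*Proof.* Translate so that $x_*=0$, and multiply both $F$ and $\Omega$ on the left by $F'(0)^{-1}$. This changes neither $M$ nor $T_l$. With $\nu=1/(1+p)$, we now have

$$F'(x)=I+E,\quad\|E\|\le s,\qquad F(y)=y+R,\quad\|R\|\le\nu s\|y\|,$$

since $R=\int_0^1(F'(ty)-I)y\,dt$. The matrix $P=(\Omega+I)^{-1}$ equals $\frac12(I-M(0))$, so $\|P\|\le1$. As $s<1$, both $I+E$ and $\Omega+I+E=P^{-1}(I+PE)$ are invertible.

Let $M=M(x)$. Multiplying $(\Omega+I+E)M=\Omega-I-E$ by $P$ gives

$$M=M(0)-PE(I+M).\tag{7}$$

Hence $\|M\|\le\theta+s(1+\|M\|)$, that is, $\|M\|\le(\theta+s)/(1-s)\le q$.

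Let $z=y-w$, with $w$ as in (4). The equation $(I+E)w=y+R$ reads

$$z=E(y-z)-R.\tag{8}$$

Hence $(1-s)\|z\|\le(1+\nu)s\|y\|$. Since $T_l(x,y)=z+M^l(y-z)$,

$$\|T_l(x,y)\|\le\|z\|+q^l(\|y\|+\|z\|)\le\frac{(1+\nu)s+q^l(1+\nu s)}{1-s}\,\|y\|.$$

This gives (6), because $q^l\le1$ and $1+2\nu=(3+p)/(1+p)$. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $\theta<q<1$. Take any $\kappa\ge1$ and any positive integer $\ell$ with $\kappa q^\ell<1$. Define $r_0$ and $g$ by*

$$\gamma Kr_0^p=\min\Big\{\frac{q-\theta}{1+q},\ \frac{1+p}{4+2p}\,(1-\kappa q^\ell)\Big\},\qquad g(t;l)=\frac{\frac{3+p}{1+p}\,\gamma Kt^p+\kappa q^l}{1-\gamma Kt^p},\tag{9}$$

*and suppose that $r<r_0$. Then, for $x\in\mathbb N(x_*,r)$, $0\le t\le r$, and $l\ge\ell$,*

$$\|M(x)\|\le q,\qquad g(t;l)\le g(r;\ell)<g(r_0;\ell)\le1.\tag{10}$$

*If $x_0\in\mathbb N(x_*,r)$ and $l_k\ge\ell$ for all $k$, then the iterates (5) are well defined, stay in $\mathbb N(x_*,r)$, and converge to $x_*$, with*

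$$\|x_{k+1}-x_*\|\le g(\|x_k-x_*\|;l_k)\,\|x_k-x_*\|\le g(r;\ell)\,\|x_k-x_*\|.\tag{11}$$

*Proof.* The function $g$ is strictly increasing in $t\in[0,r_0]$ and decreasing in $l$. The inequality $g(r_0;\ell)\le1$ rearranges to $\frac{4+2p}{1+p}\gamma Kr_0^p\le1-\kappa q^\ell$, which holds by (9). Lemma 1 gives the bound on $M(x)$. With $x=y=x_k$ it also gives (11), since $\kappa\ge1$. Each step therefore stays in the ball and multiplies the norm of the error by at most $g(r;\ell)<1$. ∎

**Remark 1 (recovering [1, Theorem 2]).** The hypotheses of [1] bound $\|A(x_*)\|$ and $\|B(x_*)\|$ by $\delta$, and assign the two blocks Hölder constants $K_a,K_b$ at $x_*$. Splitting (1) into its diagonal and off-diagonal parts gives, in the Euclidean norm, Assumption 1 with $K=K_a+K_b$, together with $\|F'(x_*)\|\le2\delta$. In a general norm we read the hypotheses as these bounds on the whole Jacobian. In particular, $2\gamma\delta\ge1$. Now choose

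$$q=(1+\tau)\theta,\qquad\kappa=2\gamma\delta,\qquad \ell=\text{the constant } l_0\text{ of [1]}.$$

The two entries of the minimum in (9) give the radii $r_+^{(1)}$ and $r_+^{(2)}$ of [1], whose third radius is redundant. Our $g(t;l)$ is their $g(t^p;l)$, and (10) and (11) are their (26) and (37). This identification involves three corrections to the printed text.

1. In [1, (23), (24)], $2\delta$ must be $2\gamma\delta$, as the estimate [1, (37)] requires. Also, the $\beta$ in their formula for $g$ stands for $\delta$.
2. The constant $l_0$ is defined in [1] as $\liminf l_k$, but it is used in [1, (39)] as a lower bound for every $l_k$. The distinction does not affect (10), but convergence on the stated ball needs the lower bound.
3. When the second entry in (9) is the minimum, $g(r_0;\ell)$ equals $1$. The strict inequality therefore belongs at $r$, as in (10).

Example 1 shows that the convergence statement is false if either of the first two corrections is omitted. The freedom to choose the norm is also essential. By Proposition 1(b), the condition $\theta<1$ in [1, (25)] never holds in the Euclidean norm.

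The choice $\kappa=1$ is always allowed. It gives a ball at least as large and a factor at least as small as $\kappa=2\gamma\delta$, and it permits $\ell=1$. It also yields a statement with no hypothesis on $\theta$, valid in the Euclidean norm too, in which the lower limit of $l_k$ does appear. For constant $l_k$ this is classical [5].

**Corollary 1.** *Let Assumption 1 hold. There is a neighborhood of $x_*$ from which (5) converges to $x_*$ for every sequence of positive integers $l_k$. With $l_*=\liminf l_k$,*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\rho(M(x_*))^{l_*},$$

*where the right side is $0$ if $l_*=\infty$.*

*Proof.* By Proposition 1(a), we may take $\rho(M(x_*))<q'<q<1$. In the norm $v\mapsto\sup_{j\ge0}(q')^{-j}\|M(x_*)^jv\|_2$ we have $\theta\le q'$, and Assumption 1 holds on a small ball with new constants. Theorem 1 with $\kappa=\ell=1$, applied for one such $q$, provides the neighborhood. For every such $q$, (11) applies to a tail of the convergent sequence, so the upper limit is at most $q^{l_*}$. That upper limit does not depend on the norm, and we let $q\downarrow\rho(M(x_*))$. ∎

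## 5. Semilocal Convergence of the Newton-PGSS Method

The semilocal result [1, Theorem 4] is independent of the local one. It is vacuous in the Euclidean norm, since it assumes $\|M(x_0)\|<1$. In a general norm it is false for small $p$, as Example 2 shows. We therefore prove a substitute.

The argument uses the invariant region idea found in Ferreira and Svaiter [11]. The factor $2^{1-p}$ is familiar from the exact Newton method under Hölder conditions (see [12] and the work discussed there), and criteria for inexact methods appear in [13]. We claim no novelty for the criterion.

**Assumption 2.** For some $\gamma,\delta_0,L>0$ and $p\in(0,1]$, we have $\|F'(x_0)^{-1}\|\le\gamma$, $\|F(x_0)\|\le\delta_0$, and $\|F'(x)-F'(y)\|\le L\|x-y\|^p$ for all $x,y\in\mathbb N(x_0,r)\subset\mathbb D$.

As in [1, Algorithm 3], fix $\eta\in(0,1)$ and choose $l_k$ so that $d_k=x_{k+1}-x_k$ satisfies

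$$\|F(x_k)+F'(x_k)d_k\|\le\eta\|F(x_k)\|.\tag{12}$$

This is possible by Proposition 1(a).

**Theorem 2.** *Let Assumption 2 and (12) hold, and suppose that*

$$\varphi(t)=(1+\eta)\gamma\delta_0-(1-\eta)t+2^{1-p}(1+\eta)\gamma L\,\frac{t^{1+p}}{1+p}$$

*has a smallest positive zero $t_*<r$. Then the iterates stay in $\mathbb N(x_0,t_*)$ and converge to a zero of $F$.*

*Proof.* Put $t_k=\sum_{j<k}\|d_j\|$ and $f_k=(1+\eta)\gamma\|F(x_k)\|$. We show by induction that $t_k<t_*$ and $f_k\le\varphi(t_k)$. This holds for $k=0$, and the inductive step is trivial if $d_k=0$.

Otherwise, (12) gives $\|d_k\|\le\gamma\|F'(x_0)d_k\|\le f_k+\gamma Lt_k^p\|d_k\|$. So $(1-\gamma Lt_k^p)\sigma\le f_k$ for $0<\sigma\le\|d_k\|$. By concavity, for $v\geq0$,

$$2^{1-p}(1+\eta)(t_k+v)^p\ge(1-\eta)t_k^p+(1+\eta)v^p.$$

Integrating $\varphi'$ from $t_k$ to $t_k+\sigma$, we obtain

$$\begin{aligned}\varphi(t_k+\sigma)&\ge f_k-(1-\eta)(1-\gamma Lt_k^p)\sigma+(1+\eta)\gamma L\frac{\sigma^{1+p}}{1+p}\\&\ge\eta f_k+(1+\eta)\gamma L\frac{\sigma^{1+p}}{1+p}>0.\end{aligned}$$

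Thus $\varphi$ has no zero in $(t_k,t_{k+1}]$, and $t_{k+1}<t_*$. At $\sigma=\|d_k\|$, the last expression is at least $f_{k+1}$, by (12) and Taylor's formula. This completes the induction.

Since $\sum\|d_k\|\le t_*<r$, the iterates converge in $\mathbb D$. Finally, $(1-\eta)\|F(x_k)\|\le\|F'(x_k)d_k\|\to0$. ∎

**Remark 2.** With $u=\gamma L(2\gamma\delta_0)^p$, the conditions [1, (49), (50)] are

$$u\le\frac{1-\eta}{1+\eta^2},\qquad\frac{(1+\eta)u}{1+\eta u}<(1-\eta)^{1+p}\Big(\frac p{1+p}\Big)^p.\tag{13}$$

Let $p=1$. The first condition gives $(1+\eta)(1+\eta u)\le(1+\eta)^2/(1+\eta^2)\le2$, and the second then gives $(1+\eta)^2u<(1-\eta)^2$. So the quadratic $\varphi$ has positive discriminant, and $t_*<(1-\eta)/((1+\eta)\gamma L)\le r_2$, where $r_1,r_2$ are the radii in [1, (52)]. Theorem 2 therefore contains the Lipschitz case of [1, Theorem 4], provided that Assumption 2 is imposed with $r=r_2$ instead of $r=\min(r_1,r_2)$.

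## 6. The Modified Newton-PGSS Method and Its Local Convergence

The modified method uses each Jacobian twice:

$$y_k=T_{l_k}(x_k,x_k),\qquad x_{k+1}=T_{l_k'}(x_k,y_k).\tag{14}$$

The following is [1, Theorems 5 and 6], read as in Remark 1.

**Theorem 3.** *Under the hypotheses of Theorem 1, let $x_0\in\mathbb N(x_*,r)$ and $l_k,l_k'\ge\ell$ for all $k$. Then the iterates (14) are well defined and converge to $x_*$, and*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le g(r;\ell)^2<g(r_0;\ell)^2.$$

*Proof.* Let $t=\|x_k-x_*\|<r$. Lemma 1 gives $\|y_k-x_*\|\le g(t;l_k)\,t\le t$. It therefore applies again with $y=y_k$, and gives $\|x_{k+1}-x_*\|\le g(t;l_k')\,g(t;l_k)\,t\le g(r;\ell)^2\,t$. ∎

## 7. Examples

Both examples use $n=2$, $m=1$, $\alpha=\beta=1/9$, and

$$F(\xi,v)=(f(\xi),Gv),\qquad \xi\in\mathbb R,\quad v\in\mathbb R^2,\qquad G=\begin{pmatrix}9/5&1\\-1&0\end{pmatrix}.$$

Wherever $f'>0$, the Jacobian has the form (1), with $A=\operatorname{diag}(f',9/5)$ and $B=(0,1)^T$. The eigenvalues of $G$ are nonreal and have modulus $1$, so $G$ is a rotation for some inner product norm $|\cdot|_G$. We use the norm $\max\{|\xi|,|v|_G\}$. At a point where $f'=1$,

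$$\|F'\|=\|(F')^{-1}\|=1,\qquad\|M\|=\max\big\{4/5,\sqrt{329/491}\big\}=0.8185\ldots.$$

The axis $v=0$ is invariant. On it, a step with $l$ sweeps is

$$\xi\mapsto\xi-(1-\mu^l)\frac{f(\xi)}{f'(\xi)},\qquad\mu=\frac{1/9-f'(\xi)}{1/9+f'(\xi)}.\tag{15}$$

**Example 1 (the corrections in Remark 1 are necessary).** Let $\mathbb D=\mathbb N(0,0.087)$ and $\xi_0=0.085$. Take $f(0)=0$ and $f'(\xi)=1+\xi\psi(\xi)$, where $\psi$ is continuous, $|\psi|\le1$, and $\psi(\xi_0)=-1$. Since $0.042<\xi_0/2$, we can choose $\psi$ so that $f(\xi_0)=1.042\,\xi_0$.

Assumption 1 holds with $x_*=0$, $p=\gamma=K=1$, and $r=0.086$. For $q=0.99$, the first entry in (9) is $0.0861\ldots>r$. Yet a step with one sweep sends $\xi_0$ to

$$\xi_0\Big(1-\frac{2.084}{0.915+1/9}\Big)=-0.0876\ldots,$$

so the next iterate lies outside $\mathbb D$.

If all later sweep counts are large, the second entry in (9), computed from $\liminf l_k$, is close to $1/3$. All hypotheses then hold with $\liminf l_k$ in place of a lower bound, although the method breaks down.

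Next, multiply $F$ and $\Omega$ by a small positive number. This preserves the iterates, $\theta$, and $\gamma K$, while making $\delta$ arbitrarily small. The conditions with $2\delta$ in place of $2\gamma\delta$ then admit $r=0.086$ and $l_k\equiv1$, and the same breakdown occurs.

**Example 2 (the criterion (13) fails for small $p$).** Choose $f$ on $\mathbb R$ such that $2/5\le f'\le1$, $f'$ is Lipschitz with some constant $\Lambda$, and

$$f(\xi)=\tfrac25(\xi-1)\ \text{ near }-1,\qquad f(\xi)=\tfrac25(\xi+1)\ \text{ near }1,\qquad f(\xi)=\xi-1\ \text{ near }3.$$

Such an $f$ exists because the required mean slopes on $[-1,1]$ and $[1,3]$ are $4/5$ and $3/5$. The exact Newton step sends $3$ to $1$, a neighborhood of $1$ to $-1$, and a neighborhood of $-1$ to $1$. In (15) we have $|\mu|\le4/5$. So for every sufficiently large constant $l$, the iterates from $x_0=(3,0,0)$ alternate between small neighborhoods of $(1,0,0)$ and $(-1,0,0)$. They also satisfy (12) with $\eta=0.01$, since the relative residual is $|\mu|^l$.

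For every $p\in(0,1]$, Assumption 2 holds on the whole space with $\gamma=1$, $\delta_0=2$, and $L=(3/5)^{1-p}\Lambda^p$. As $p\to0$, we have $u\to3/5$ and $(p/(1+p))^p\to1$, so (13) holds for small $p$. The remaining conditions of [1, Theorem 4], on the radii and the number of sweeps, hold with $\tau=0.1$ and $l$ large. Nevertheless, the iterates do not converge.

## 8. Conclusions

After normalization at the solution, the corrected local convergence theorem for Newton-PGSS follows from the identities (7) and (8). The first bounds the inner iteration matrix, and the second bounds the Newton error. In any norm with $\|M(x_*)\|<1$, they give the corrected radius and rate of [1] for both the basic and the modified method, and they allow the constant $2\gamma\delta$ to be replaced by $1$.
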